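# Thermodynamics of bidirectional associative memories during learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium theory of the bidirectional associative memory (BAM) rests on splitting its Hebbian weights into a few retrievable patterns and a Gaussian noise. Under an error-correcting rule this splitting is not available, because each update is a nonlinear function of everything learned before. We prove that an exact substitute exists. Consider a BAM trained by one pass over finitely many extensive batches of random binary patterns, with a smooth local rule such as gradient ascent on the pseudo-likelihood. At every load, asymmetry and temperature, its free energy agrees to any prescribed accuracy with that of an explicit network, whose weights are a rotationally invariant matrix plus a matrix of bounded rank. The equivalence extends to the free energy at fixed Mattis magnetizations, to ground states, and to Hopfield and multilayer architectures. No assumption of replica symmetry is made. As an application, we identify the singular value distribution of the learned weights and the high-temperature free energy.

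## I. Introduction

The mean-field theory of associative memories goes back to Amit, Gutfreund and Sompolinsky [1]. Its first step is to set aside finitely many patterns that may be retrieved, and to treat all the others as Gaussian noise. For Kosko's BAM [2], this programme was begun by Kurchan, Peliti and Saber [3]. It was developed by Barra, Catania, Decelle and Seoane [4], who mapped out the phase diagram in temperature, load and layer asymmetry. Later works treat Hebbian learning from noisy examples [5]. On the rigorous side, the free energy of the Hebbian Hopfield model has recently been determined at all temperatures, for Gaussian [6] and for binary patterns [7].

In practice, networks are trained by rules that correct their own errors, such as the perceptron rule [8] or gradient methods [9]. The conclusions of [4] point out that training creates correlations which the Hebbian theory does not cover, and ask for a theory that applies during learning. Replica calculations exist for weights given by a linear-algebraic formula, such as the pseudo-inverse and dreaming rules [10]. For nonlinear training, the usual approach is to postulate an ensemble for the weights, for instance a low-rank matrix plus independent noise [11]. We are not aware of a derivation of the correct ensemble at extensive load that holds at low temperature.

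Here we derive it for one-pass training. All but finitely many patterns can be replaced by Gaussian vectors, and on these the learning rule can be replaced by a linear rule with added noise. The finitely many exceptions keep their binary entries and the full nonlinear rule.

Replacing a nonlinearity by a linear term plus noise is familiar from kernel random matrices [12] and from the Gaussian equivalence theorems of Hu and Lu and of Montanari and Saeed [13]. From the latter we borrow the idea of exchanging one sample at a time, a form of the Lindeberg method also used for spin glasses [14]. Those theorems concern delocalized parameters, in regimes where no single sample carries a macroscopic energy. Both conditions fail here, and retrieval is exactly the failure of the second. Our main tool is a universality theorem that needs neither. Its proof separates sparse from spread-out directions, in the spirit of [15].

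Section II defines the model. Section III constructs the equivalent network and states the results. Section IV proves the main theorem from two statements about a single batch, and Section V discusses what remains open. The remaining proofs are in the Appendices.

## II. Model

We consider $n$ neurons divided into $D$ layers. Layer $d$ contains a fraction of the neurons tending to $\rho_d>0$, and $\Pi_d$ is the projection on its coordinates. A symmetric matrix $\chi_{dd'}\in\{0,1\}$ specifies which layers are connected, and we put
$$\mathsf P(A)=\sum_{d,d'}\chi_{dd'}\,\Pi_dA\,\Pi_{d'} .$$
The synaptic matrix $J=\mathsf P(J)$ is symmetric with zero diagonal, and the Hamiltonian is $H(\sigma)=-\frac12\sigma\cdot J\sigma$.

The BAM has two layers, of sizes $N$ and $\bar N$, with
$$J=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$
A pattern $\xi\in\{-1,1\}^n$ is then the concatenation of an associated pair. The Hopfield model is the case $D=1$, $\chi_{11}=1$.

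The patterns $\xi^{t,\mu}$ are independent and uniform. They arrive in a fixed number $\tau$ of batches, and batch $t$ has size $K_t$ with $K_t/n\to\alpha_t\in(0,\infty)$. A pattern $\xi$ presented to weights $J$ produces an error signal $u$ and an increment $\Delta_t$:
$$u_i=\xi_i\,\varphi_{t,d}\big(\xi_i(J\xi)_i\big)\quad(i\text{ in layer }d),\qquad \Delta_t(J,\xi)=u\xi^T+\xi u^T. \tag{1}$$
Starting from $J_0=0$, the weights evolve by
$$J_t=\lambda_tJ_{t-1}+\operatorname{offdiag}\ \mathsf P\Big(\frac1n\sum_{\mu\le K_t}\Delta_t(J_{t-1},\xi^{t,\mu})\Big), \tag{2}$$
where $\lambda_t\in\mathbb R$ allows for weight decay.

Each $\varphi_{t,d}$ is the sum of a linear function and a smooth function that is bounded together with all its derivatives. Up to a learning rate, the main examples are:

- $\varphi=1$, which is Hebb's rule;
- $\varphi(x)=1-x$, the delta rule;
- $\varphi(x)=1-\tanh x$, gradient ascent on the pseudo-likelihood;
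- a smoothed step function, the soft perceptron rule.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## III. Equilibrium analysis in the high-load regime

### A. Basic setting

For a probability measure $\nu$ on the ball $|\sigma|^2\le n$ and an inverse temperature $\beta$, the intensive pressure is
$$\mathcal A(J)=\frac1n\log\int e^{\beta\,\sigma\cdot J\sigma/2}\,\nu(d\sigma).$$
When $\nu$ is uniform on $\{-1,1\}^n$, the free energy per neuron is $-(\log2+\mathcal A)/\beta$.

We first define deterministic coefficients. Let $\eta$ be a standard Gaussian variable and set $q^0_{dd'}=0$. At step $t$, with the index $t$ suppressed, put
$$s_d^2=\sum_{d'}\rho_{d'}q^{t-1}_{dd'},\qquad a_d=\mathbb E\varphi_d(s_d\eta),\qquad b_d=\mathbb E\varphi_d'(s_d\eta),$$
$$v_d=\operatorname{Var}\varphi_d(s_d\eta),\qquad c_d^2=v_d-b_d^2s_d^2\ge0,$$
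$$q^t_{dd'}=\big[\lambda+\alpha(b_d+b_{d'})\big]^2q^{t-1}_{dd'}+\alpha\chi_{dd'}\big[(a_d+a_{d'})^2+v_d+v_{d'}\big]. \tag{3}$$
We assume that $s_d>0$ at every step $t\ge2$, which only excludes layers left without synapses. Let $\mathbf a,\mathbf b,\mathbf c$ be the diagonal matrices equal to $a_d,b_d,c_d$ on layer $d$.

Now take independent $n\times K_t$ standard Gaussian matrices $X_t,G_t$, independent of the patterns, and define the linear map
$$\mathcal M_t(A)=\lambda_tA+\frac1n\mathsf P\big(\mathbf bAX_tX_t^T+X_tX_t^TA\mathbf b\big).$$
The *noise* $B_t$ and the *signal* $S^l_t$ start from zero and obey
$$B_t=\mathcal M_t(B_{t-1})+\frac1n\mathsf P\big((\mathbf aX_t+\mathbf cG_t)X_t^T+X_t(\mathbf aX_t+\mathbf cG_t)^T\big)-2\alpha_t\mathsf P(\mathbf a), \tag{4}$$
$$S^l_t=\mathcal M_t(S^l_{t-1})+\frac1n\sum_{\mu\le l}\mathsf P\big(\Delta_t(B_{t-1},\xi^{t,\mu})\big). \tag{5}$$
The law of $B_t$ is invariant under independent rotations of the layers. The rank of $S_t^l$ is bounded independently of $n$.

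For the BAM, denote second-layer quantities by a bar and identify $B$ with its $N\times\bar N$ block. Then (4) reads
$$B_t=\lambda B_{t-1}+\frac1n\Big[(a+\bar a)X\bar X^T+bB_{t-1}\bar X\bar X^T+\bar bXX^TB_{t-1}+cG\bar X^T+\bar cX\bar G^T\Big]. \tag{6}$$

### B. Equivalence at all temperatures

**Theorem 1.** *Fix $\beta\ge0$, $\varepsilon>0$ and an integer $l_0\ge0$. Let $\nu=\nu_n$ be any probability measure on the ball $|\sigma|^2\le n$, possibly depending on the first $l_0$ patterns of each batch.*

*(i) For every $l\ge l_0$, w.h.p.*
$$\mathcal A(J_\tau)\ge\mathcal A(B_\tau+S_\tau^l)-\varepsilon .$$

*(ii) There is $l_*$, independent of $n$ and $\nu$, such that for every $l\ge l_*$, w.h.p.*
$$\big|\mathcal A(J_\tau)-\mathcal A(B_\tau+S^l_\tau)\big|\le\varepsilon .$$

For one Hebbian batch, $B_1+S_1^l$ is the signal–noise Hamiltonian used in [4]. Equation (6) shows what error correction adds to it. The terms in $b,\bar b$ multiply the existing noise by the sample covariance of the new batch. The terms in $c,\bar c$ inject noise that comes from the nonlinearity alone. By (5), each later batch also distorts the earlier memories through $\mathcal M_t$.

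The freedom in $\nu$ gives access to the retrieval landscape. Take $\nu$ uniform on the binary configurations whose Mattis magnetizations with finitely many chosen patterns lie in prescribed windows. Theorem 1 then shows that the two networks have asymptotically the same free-energy wells and barriers in these variables, metastable ones included. For such $\nu$, the quantity $\mathcal A/\beta$ is within $\beta^{-1}\log2$ of $\max(-H)/n$. Ground-state energies, constrained or not, therefore agree as well.

With $l=l_0=0$, part (i) says that the learned network has at least the pressure of the spin glass $B_\tau$. This spin glass depends on the rule only through $\lambda,a,b,c$. In the Hopfield case it has Haar-distributed eigenvectors, which is the setting of the all-temperature variational formula of [16]. We do not use that formula.

### C. Spectrum and paramagnetic phase

Consider the BAM with $N\le\bar N$. The matrix (6) is a polynomial in independent Gaussian matrices. By asymptotic freeness [17], its singular value distribution converges to a compactly supported law $\mu_\tau$. Let $\mathcal C$ be the rectangular R-transform of $\mu_\tau$ with ratio $\rho_1/\rho_2$ [18].

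**Corollary.** *The singular value distribution of the learned matrix $W_\tau$ converges in probability to $\mu_\tau$. There is $\beta_0>0$ such that, for $\nu$ uniform on $\{-1,1\}^n$ and $\beta<\beta_0$,*
$$\mathcal A(J_\tau)\longrightarrow\rho_1\int_0^\beta\frac{\mathcal C(x^2)}x\,dx\qquad\text{in probability.}$$

The proof is in Appendix C.

## IV. Understanding the equivalence: one batch at a time

We remove the batches in reverse order. Once the later batches are Gaussian, the final weights depend on the current ones affinely, apart from finitely many local fields. The current batch then enters the energy only through its sample covariance.

### A. Universality for a single batch

A sequence of vectors $\theta\in\mathbb R^m$, $m\to\infty$, is *flat* if $|\theta|=O(1)$ and $\max_i|\theta_i|\to0$. A sequence of centered random vectors $z\in\mathbb R^m$ is *admissible* if it has the following three properties.

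- **(A1)** $z$ is a function of finitely many independent uniform bits. If $D_jz$ is its change when bit $j$ is flipped, then $\sum_j(\theta\cdot D_jz)^2\le C|\theta|^2$ for all $\theta$ and all values of the bits.
- **(A2)** $\|\mathbb Ezz^T-\mathrm{Id}\|\to0$.
- **(A3)** For every sequence of index sets $I$ of bounded size, there are subspaces $E$ of bounded dimension which contain the coordinate vectors $e_i$, $i\in I$, and whose projections $P_E$ preserve flatness. Moreover, for bounded $\theta'\in E$ and flat $\theta\perp E$,
$$\mathbb Ee^{\mathrm i(\theta'+\theta)\cdot z}-e^{-|\theta|^2/2}\,\mathbb Ee^{\mathrm i\theta'\cdot z}\to0 .$$

Let $\nu$ be a nonzero finite measure on an arbitrary space of states $s$. Let $\Theta(s)$ and $\vartheta$ be $m\times r$ matrices of norm at most $C$, with $r$ fixed, and let $Q$ be a fixed quadratic form on $\mathbb R^r$. Let $R(s,\cdot)$ be $Cm$-Lipschitz on $\mathbb R^{m\times r}$, with $e^{R(s,0)}$ integrable. For a matrix $Y$ with columns $y_\mu\in\mathbb R^m$, set
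$$F(Y)=\frac1m\log\int\exp\Big[\sum_\mu Q\big(\Theta(s)^Ty_\mu\big)+R\big(s,YY^T\vartheta/m\big)\Big]\nu(ds). \tag{7}$$

**Theorem 2.** *Let $Z=(z_1,\dots,z_k)$ consist of independent copies of an admissible vector, with $k/m\to\alpha\in(0,\infty)$. Let $Z^l=(z_1,\dots,z_l,g_1,\dots,g_{k'})$, where the $g_\mu$ are independent standard Gaussian vectors and $k'-k=O(1)$. Fix $\varepsilon>0$.*

*For every $l$, w.h.p. $F(Z)\ge F(Z^l)-\varepsilon$. For some $l$ depending only on $\varepsilon,\alpha,r,Q$ and $C$, w.h.p. $F(Z)\le F(Z^l)+\varepsilon$.*

The matrices $\Theta(s)$ need not be flat. This is essential, because in the application they are images of $\sigma$ under random matrices, and for some $\sigma$ these images are localized. The proof is in Appendix A.

### B. The error signal

Call a sequence of symmetric zero-diagonal matrices $J=\mathsf P(J)$ *regular with parameter $q$* if $\|J\|=O(1)$, $\max|J_{ij}|=O(n^{-1/3})$, and
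$$(J\Pi_{d'}J)_{ii'}-\delta_{ii'}\,\rho_{d'}q_{dd'}\to0$$
uniformly in $i,i',d'$, where $d$ is the layer of $i$.

At step $t$, define $\psi_d(x)=(\varphi_d(x)-a_d-b_dx)/c_d$. The error signal (1) decomposes as
$$u=\mathbf a\xi+\mathbf bJ\xi+\mathbf cf,\qquad f_i=\xi_i\,\psi_d\big(\xi_i(J\xi)_i\big). \tag{8}$$
If $c_d=0$, then either $\varphi_d$ is affine, or $t=1$ and $J=0$. In both cases the remainder vanishes on layer $d$, and we omit those coordinates of $f$.

**Proposition 3.** *(a) If $J$ is regular with parameter $q^{t-1}$ and $\xi$ is uniform, then $z=(\xi,f)$ is admissible.*

*(b) On events of probability tending to one, $J_t$ is regular with parameter $q^t$, with deterministic constants. On the same events, up to $o(1)$ in operator norm,*
$$J_t=\lambda_tJ_{t-1}+\frac1n\sum_{\mu\le K_t}\mathsf P\big(\Delta_t(J_{t-1},\xi^{t,\mu})\big)-2\alpha_t\mathsf P(\mathbf a). \tag{9}$$

The proof is in Appendix B.

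### C. Proof of Theorem 1

Allow the number $l_t\ge l_0$ of signal patterns to depend on the batch. Let $\mathcal F_t(A)$ be the matrix $B_\tau+S_\tau$ obtained by starting (4)–(5) at time $t$ from $B_t=A$, $S_t=0$. The hybrid networks $J^{[t]}=\mathcal F_t(J_t)$ satisfy $J^{[\tau]}=J_\tau$ and $J^{[0]}=B_\tau+S_\tau$. We compare $J^{[t]}$ with $J^{[t-1]}$.

Condition on the earlier batches, on the first $l_0$ patterns of batch $t$, and on all patterns and Gaussian matrices of later batches. This fixes $\nu$. We may assume that $J_{t-1}$ is regular and that the Gaussian matrices have norm $O(\sqrt n)$.

Every composition of the later maps $\mathcal M$ has the form $A\mapsto\sum_pC_pAC_p'$, with boundedly many terms of bounded norm. The later signal terms depend on $A$ only through boundedly many vectors $AC'_p\xi^{t',\mu}$. Since each $\varphi$ is Lipschitz, $\mathcal F_t$ is Lipschitz in operator norm, and
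$$\sigma\cdot\mathcal F_t(A)\sigma=\sum_p(C_p^T\sigma)\cdot A(C_p'\sigma)+R_0(\sigma,A\vartheta_0). \tag{10}$$
Here $\vartheta_0$ collects the vectors $C_p'\xi^{t',\mu}/\sqrt n$, and $R_0$ is $O(n)$-Lipschitz in its second argument. The constants do not depend on $l_t$.

Let $Z$ have as columns the vectors $z=(\xi,f)$ of the remaining patterns of batch $t$. They are independent, and admissible by Proposition 3(a). By (8) and (9),
$$J_t=A_0+\frac1n\sum_jM_jZZ^TM_j'+o(1),$$
where $A_0$ is fixed and the $M_j,M_j'$ are boundedly many fixed matrices of bounded norm. Substituting into (10) shows that $\mathcal A(J^{[t]})$ has the form (7), up to a factor $m/n\in[1,2]$ and an error $o(1)$.

Theorem 2 holds along every sequence of conditioned data as above, with the same $l$, so its probability bounds survive averaging over those data. It allows us to replace $Z$ by $l_t-l_0$ of its columns together with $K_t$ Gaussian columns. By (8) and (9), this replaces $J_t$ by $B_t+S_t$, the result of one step of (4)–(5) from $B_{t-1}=J_{t-1}$, $S_{t-1}=0$.

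The matrices $\mathcal F_t(B_t+S_t)$ and $J^{[t-1]}$ differ only in the local fields of the later signal patterns. Each field changes by a vector of the form $\mathcal M\cdots\mathcal M(S_t)\,\xi^{t',\mu}$. The matrix here has bounded rank and norm, and is independent of $\xi^{t',\mu}$. So the vector has norm $O(1)$ in probability, and $\|\mathcal F_t(B_t+S_t)-J^{[t-1]}\|\to0$.

Hence, w.h.p., $\mathcal A(J^{[t]})\ge\mathcal A(J^{[t-1]})-\varepsilon/\tau$ for any $l_t$. The reverse bound $\mathcal A(J^{[t]})\le\mathcal A(J^{[t-1]})+\varepsilon/\tau$ holds for a suitable $l_t$, depending on $l_{t+1},\dots,l_\tau$. Summing over $t$ gives (i), and gives the upper bound in (ii) for some $(l_1,\dots,l_\tau)$.

Finally, add one more signal pattern to (5). For each fixed $\sigma$, the energy changes by boundedly many products $(\theta\cdot u)(\theta'\cdot\xi)$ with $|\theta|,|\theta'|=O(1)$. The vectors $u$ and $\xi$ are sub-Gaussian (Appendix B.1), so the mean absolute change is $O(1)$. By Jensen's inequality, the pressure decreases by at most $O(1/n)$ in probability. The upper bound therefore persists for every $l\ge l_*:=\max_tl_t$. ∎

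## V. Conclusions

The separation of signal and noise survives nonlinear learning, in the form (4)–(5). The noise is rotationally invariant and is updated multiplicatively. The signal has bounded rank and retains the full learning rule. For one-pass training, the phase diagram during learning is thus reduced to that of an explicit mean-field model, in the glassy and retrieval phases as well as the paramagnetic one.

Two limitations should be stated. First, Theorem 1 is an equivalence. We have evaluated the common pressure, and proved that it converges, only at high temperature. Second, the patterns are independent, each is used once, and the number of batches is fixed. Repeated passes destroy the conditional independence used in Section IV and will require a new idea.

## Appendix A: Replacement method

This appendix proves Theorem 2.

### 1. Concentration

If a function $h$ on the discrete cube satisfies $\sum_j(D_jh)^2\le v$ everywhere, then $\mathbb P(|h-\mathbb Eh|>x)\le2e^{-x^2/v}$ [19]. So (A1) makes $z$ sub-Gaussian. The whole matrix $Z$ also satisfies (A1), with the same constant. By a net argument, $\|Z\|\le C\sqrt m$ outside an event of probability $e^{-m}$, and $\|Z\|/\sqrt m$ has bounded moments.

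**Lemma 4.** *Fix $\delta>0$, and let $g$ and $G$ be standard Gaussian, independent of $z$ and $Z$. Then $z+\delta g$ satisfies a Poincaré inequality, and Lipschitz functions of $Z+\delta G$ have sub-Gaussian tails, with constants depending only on $\delta$ and $C$.*

*Proof.* Put $\bar h(z)=\mathbb E_gh(z+\delta g)$ and $\zeta_j=D_jz/\delta$. A Gaussian change of variables gives
$$D_j\bar h=\mathbb E_g\Big[h(z+\delta g)\big(e^{\zeta_j\cdot g-|\zeta_j|^2/2}-1\big)\Big].$$
The second factors are centered, with Gram matrix $(e^{\zeta_j\cdot\zeta_{j'}}-1)$. The matrix $(\zeta_j\cdot\zeta_{j'})$ has norm at most $C/\delta^2$, and the operator norm is submultiplicative under entrywise products. So the Gram matrix has norm at most $e^{C/\delta^2}$. Bessel's inequality and the Gaussian Poincaré inequality yield
$$\sum_j(D_j\bar h)^2\le e^{C/\delta^2}\delta^2\,\mathbb E_g|\nabla h(z+\delta g)|^2 .$$
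The Poincaré inequalities for the cube and for $g$ now give the first claim. For the second, apply this bound to $Z$, and combine concentration on the cube with Gaussian concentration. ∎

We record two consequences.

- **(C1)** For bounded $M$, $\operatorname{Var}(z\cdot Mz)=O(m)$. Indeed, up to an additive constant, $z\cdot Mz$ is the conditional expectation of the same form in $z+g$.
- **(C2)** Let a function of $Z/\sqrt m$ be Lipschitz in operator norm on bounded sets, with polynomial growth, uniformly in $m$. Then it deviates from its mean by more than $\varepsilon$ with probability $O(e^{-c(\varepsilon)m})$. Indeed, adding $\delta G$ changes it by $O(\delta)$, and Lemma 4 applies to a Lipschitz extension from a large ball.

### 2. Reduction to $R=0$

Write $p(Y)=YY^T\vartheta/m$. By (A2), (C1) and (C2), $|p(Z)|^2=(\alpha^2+\alpha)|\vartheta|^2+o(1)$ in probability. The same holds for $Z^l$, since finitely many columns change $p$ by $o(1)$.

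Choose $C_1$ such that $|p|\le C_1-1$ w.h.p. For large $M$, the Lipschitz property of $R$ and Gaussian concentration give, uniformly in $s$,
$$\int_{|h|\le C_1}e^{R(s,h)-Mm|h-p|^2}\,dh=\Big(\frac\pi{Mm}\Big)^{mr/2}e^{R(s,p)+O(m/\sqrt M)} .$$
Expand the square. The cross term $2Mm\operatorname{tr}h^Tp$ equals $2M\sum_\mu(h^Ty_\mu)\cdot(\vartheta^Ty_\mu)$. The term $Mm|p|^2$ is the same for $Z$ and $Z^l$, up to $o(m)$.

We may therefore include $h$ in the state, append $h$ and $\vartheta$ to $\Theta$, and absorb $R(s,h)-Mm|h|^2$ into $\nu$. This changes $F(Z)-F(Z^l)$ by $O(M^{-1/2})+o(1)$. From now on $R=0$.

Next, replace $z$ by $(z+\delta g)/\sqrt{1+\delta^2}$. This preserves (A2) and (A3), and changes both pressures by $O(\delta)$, with a constant independent of $l$. So we may assume that the conclusions of Lemma 4 hold for $z$ and $Z$ themselves.

Let $F_\Lambda$ denote (7) with $Q$ replaced by $Q_\Lambda=\min(Q,\Lambda)$. Each pressure used below is $O(m^{-1/2})$-Lipschitz on $\{\|Z\|\le C\sqrt m\}$, uniformly in $\nu$ and $\Lambda$. On that event it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2m}$, for large $m$. It therefore suffices to compare expectations.

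For Gaussian columns, Jensen's inequality bounds the change in $m\,\mathbb EF$ caused by one more column. The change is at least the Gibbs mean of the new term $Q$ before the addition, and at most its Gibbs mean afterwards. Both are $O(1)$ in expectation, the second by exchangeability and the bound on $\|G\|$. Hence, for Gaussian matrices with $k_1,k_2\asymp m$ columns,
$$|\mathbb EF(G_{k_1})-\mathbb EF(G_{k_2})|\le C|k_1-k_2|/m . \tag{11}$$

### 3. Patterns that are not retrieved

**Lemma 5.** *Let $G$ be Gaussian, of the same size as $Z$. For fixed $\Lambda>0$, uniformly in $\nu$ and $\Theta$,*
$$\mathbb EF(G)-C/\Lambda-o(1)\le\mathbb EF_\Lambda(Z)\le\mathbb EF(G)+o(1).$$

*Proof.* It is enough to treat an arbitrary sequence $(\nu,\Theta)$, passing to subsequences as needed.

*Step 1: fixing the localized part.* Classify states by the positions and values, rounded to precision $1/m$, of the rows of $\Theta(s)$ with norm above $m^{-1/4}$. There are $e^{O(\sqrt m\log m)}$ classes. By concentration, each expected pressure is the maximum over classes of the restricted expected pressure, up to $o(1)$. So we may assume that these large rows are common to all states.

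Order them by decreasing norm, and pass to a subsequence along which the $j$-th norm converges for every $j$. The limits are square-summable. Given $\varepsilon>0$, we can thus find a fixed $j_0$ and a slowly growing $j_m\to\infty$ such that rows $j_0+1,\dots,j_m$ have total norm at most $\varepsilon$. Deleting them changes the expected pressures by $O(\varepsilon)$. We let $\varepsilon\to0$ at the end.

Let $I$ index the first $j_0$ rows, and take $E$ from (A3). The columns of $P_{E^\perp}\Theta(s)$ are now flat, uniformly in $s$.

*Step 2: exchanging columns.* Replace $z_\mu$ by $z_\mu^*=P_Ez_\mu+P_{E^\perp}g_\mu$, one column at a time. Each exchange changes $m\,\mathbb EF_\Lambda$ by $\mathbb E\log Y^*-\mathbb E\log Y$, where
$$Y=\big\langle e^{Q_\Lambda(\Theta^Tz_\mu)}\big\rangle,\qquad Y^*=\big\langle e^{Q_\Lambda(\Theta^Tz_\mu^*)}\big\rangle,$$
and $\langle\cdot\rangle$ is the Gibbs measure without column $\mu$.

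Both variables lie in $(0,e^\Lambda]$. Their $p$-th moments are averages over $p$ states of expectations of bounded continuous functions of $pr$ projections. By (A3), these moments differ by $o(1)$, uniformly in the Gibbs measure. Jensen's inequality and sub-Gaussianity bound $\mathbb E(\log Y)^2$ and $\mathbb E(\log Y^*)^2$. Approximating a truncated logarithm by polynomials now shows that each exchange costs $o(1)$. Thus $\mathbb EF_\Lambda(Z)=\mathbb EF_\Lambda(Z^*)+o(1)$.

*Step 3: rotating the remaining rows.* In a basis of $E$, both $P_EZ$ and $P_EG$ have boundedly many rows, with Gram matrix $k(\mathrm{Id}+o(1))$ in probability. So there is an orthogonal $k\times k$ matrix $O$, depending only on these rows, such that $\|P_EZO-P_EG\|=o(\sqrt m)$. Now $F(Z^*O)=F(Z^*)$, and $P_{E^\perp}GO$ is again Gaussian and independent of those rows. Hence $\mathbb EF(Z^*)=\mathbb EF(G)+o(1)$. Since $F_\Lambda\le F$, the upper bound follows.

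*Step 4: removing the truncation.* Let $V=Z^{*T}\Theta(s)$, with rows $V_\mu$, and let $\langle\cdot\rangle$ now be the untruncated Gibbs measure. Jensen's inequality gives
$$F(Z^*)-F_\Lambda(Z^*)\le\frac C{m\Lambda}\Big\langle\sum_\mu|V_\mu|^4\Big\rangle .$$
W.h.p. the Gram matrix above is at least $k/2$, we have $\|Z^*\|\le C\sqrt m$, and $\sum_\mu(\theta\cdot z_\mu)^4\le Ck$ for all unit $\theta\in E$. The last bound is the law of large numbers in bounded dimension, so $C$ does not depend on $\dim E$.

On this event, the projection of a column of $V$ on the row space of $P_EZ$ is $Z^T\theta$, with $\theta\in E$ and $|\theta|\le C$. Its fourth powers sum to $O(m)$.

Given $P_EZ$, the joint law of $(Z^*,s)$ and the event are invariant under right rotations that fix this row space pointwise. So the rest of the column is uniformly oriented in the orthogonal complement, and it has norm $O(\sqrt m)$. Its fourth powers also sum to $O(m)$ in expectation.

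Off the event, use $F-F_\Lambda\le C\|Z^*\|^2/m$, which contributes $o(1)$. ∎

To obtain the lower bound in Theorem 2, absorb $z_1,\dots,z_l$ into $\nu$ and truncate the other columns. Then apply Lemma 5 and (11), and let $\Lambda\to\infty$.

### 4. Patterns that may be retrieved

For the upper bound, work on $\{\|Z\|\le C\sqrt m\}$. Fix a state and put $V=Z^T\Theta(s)$, so that $|V|^2\le Cm$.

Let $I$ index the $l$ rows of $V$ of largest norm. Choose a set $A\supset I$, of a fixed size $k_0=\lceil C'm/\Lambda\rceil$, containing every $\mu$ with $Q(V_\mu)>\Lambda$. The submatrix $V'$ indexed by $A\setminus I$ has rows of norm at most $\sqrt{Cm/l}$.

Let $O$ consist of the left singular vectors of $V'$ with singular value above $l^{-1/4}\sqrt m$. It has $r'\le r$ orthonormal columns, and its rows satisfy $|O_\mu|\le Cl^{-1/4}$. Moreover,
$$\|V'^TV'-V'^TOO^TV'\|\le m\,l^{-1/2}.$$
So, for this state, the columns in $A\setminus I$ can be replaced by the $r'$ columns of $Z_{A\setminus I}O$, at an energy cost $O(m\,l^{-1/2})$. At a further cost $O(\varepsilon m)$, we may take $O$ from a fixed $\varepsilon$-net of matrices with these properties.

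Let $F_{A,I,O}$ be the pressure with the columns $Z_I$ and $Z_{A\setminus I}O$ untruncated, and the columns outside $A$ truncated. The number of triples $(A,I,O)$ is at most $\exp\big(Cm\Lambda^{-1}\log(\Lambda/\varepsilon)\big)$. Choose $\Lambda$ so large that this is below $e^{c\varepsilon^2m/2}$. Summing over triples and using concentration gives
$$\mathbb EF(Z)\le\max_{A,I,O}\mathbb EF_{A,I,O}+C\varepsilon+Cl^{-1/2}+o(1). \tag{12}$$

The triple is now deterministic. By Lemma 5, applied conditionally on $Z_A$, we may replace the columns outside $A$ by untruncated Gaussian ones in this upper bound.

It remains to replace $Z_{A\setminus I}O$. By (A2) we may take $z$ exactly isotropic, at a cost $o(1)$. Recall that a Stein kernel for $z$ is a matrix $\mathsf T(z)$ with $\mathbb E\,z\cdot h(z)=\mathbb E\operatorname{tr}\mathsf T^T\nabla h$ for all smooth vector fields $h$. We use two published facts.

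- A centered isotropic vector in $\mathbb R^m$ with Poincaré constant $C_P$ has a Stein kernel with $\mathbb E|\mathsf T-\mathrm{Id}|^2\le(C_P-1)m$ [20].
- The squared Wasserstein distance $W_2^2$ from a centered vector to a standard Gaussian is at most $\mathbb E|\mathsf T-\mathrm{Id}|^2$ [21].

The vector $Z_{A\setminus I}O=\sum_\mu z_\mu\otimes O_\mu$ has as Stein kernel the conditional expectation of $\sum_\mu\mathsf T(z_\mu)\otimes O_\mu O_\mu^T$. Since the columns are independent and $\mathbb E\mathsf T=\mathrm{Id}$,
$$W_2^2\big(Z_{A\setminus I}O,\,G_{r'}\big)\le Cm\sum_\mu|O_\mu|^4\le Cm\,l^{-1/2}.$$
Replacing these $r'$ columns by Gaussian ones therefore costs $O(l^{-1/4})$. Together with (11) and (12), this yields
$$\mathbb EF(Z)\le\mathbb EF(Z^l)+C\big(\varepsilon+\Lambda^{-1}+l^{-1/4}\big)+o(1).$$
The parameters $M,\delta,\varepsilon,\Lambda,l$ are chosen in this order, using only the constants named in Theorem 2. ∎

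## Appendix B: Statistics of the error signal

This appendix proves Proposition 3. Let $w_i$ be row $i$ of $J$, and put $h_i=w_i\cdot\xi$. We omit layer indices where they are determined by $i$.

### 1. Bounded gradient

Both $u$ and $f$ are odd in $\xi$, hence centered. Flipping $\xi_j$ changes $f_i$ by
$$-2\xi_jJ_{ij}\psi'(\xi_ih_i)+O(J_{ij}^2)+O(\delta_{ij}).$$
The last term uses that $\psi(x)+\psi(-x)$ is bounded. Each of these three matrices has bounded operator norm, the second because its absolute row and column sums are $O(\|J\|^2)$. This proves (A1).

The argument uses only a bound on $\|J\|$, and it applies equally to $u$. In particular, the error signals in (5) are sub-Gaussian given $B_{t-1}$.

### 2. Multilinear expansion

The function $f_i$ is a combination of monomials $\xi_i^{p+1}\xi^A$, where $i\notin A$, $|A|=p$ and $\xi^A=\prod_{j\in A}\xi_j$. With $U_j$ independent and uniform on $[-1,1]$, the coefficient is
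$$\mathbb E\big[\psi(h_i)\xi^A\big]=\prod_{j\in A}J_{ij}\cdot\mathbb E\,\psi^{(p)}\Big(\sum_{j\notin A}J_{ij}\xi_j+\sum_{j\in A}J_{ij}U_j\Big).$$
Replacing each $U_j$ by $\xi_j$ changes the last expectation by $O(n^{-2/3})$, since both variables are centered. For bounded $\theta$ and fixed $p$, the resulting $L^2$ error in $\theta\cdot f$ is $O(n^{-2/3}\sum_i|\theta_i|)=o(1)$.

By the central limit theorem, $\mathbb E\psi^{(p)}(h_i)\to\kappa_p:=\mathbb E\psi^{(p)}(s\eta)$, uniformly in $i$. The definition of $\psi$ gives
$$\kappa_0=\kappa_1=0,\qquad\sum_p\kappa_p^2s^{2p}/p!=1 .$$

Set $\Gamma_{i,p}=w_i^{\otimes p}$ for odd $p$, and $\Gamma_{i,p}=e_i\otimes w_i^{\otimes p}$ for even $p$. Keep any nonempty subset of the tensor factors. The Gram matrix of the resulting family, indexed by $i$, is an entrywise product of copies of $\mathrm{Id}$ and $J^2$. It therefore has bounded norm. In particular, replacing $\mathbb E\psi^{(p)}(h_i)$ by $\kappa_p$ costs $o(1)$ in $L^2$.

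Let $\mathcal I(\Gamma)$ be the multilinear form in $\xi$ with coefficient tensor $\Gamma$, with repeated indices omitted. By (A1), the terms of $\theta\cdot f$ of degree above $P$ have total variance $O(1/P)$. We conclude that, in $L^2$,
$$\theta\cdot f=\sum_{p=2}^P\mathcal I(\Gamma_p)+O(P^{-1/2})+o(1),\qquad\Gamma_p=\sum_i\frac{\theta_i\kappa_p}{p!}\,\Gamma_{i,p}. \tag{13}$$
Every tensor in (13) has order at least three.

The entries of $\Gamma_p$ with a repeated index have total norm $o(1)$. To see this, write $\circ$ for the entrywise product. Since $e_i\circ w_i=0$, only repetitions between two factors $w_i$ contribute. They give families $(w_i\circ w_i)\otimes\Gamma'_i$, where $\Gamma_i'$ has at least one factor. By Schur's bound on entrywise products, their Gram matrix has norm at most $C\max_i|w_i\circ w_i|^2=o(1)$.

### 3. Covariance and Gaussian limit

Take $\Gamma_{i,p}$ and a permutation of $\Gamma_{i',p'}$ of the same order, with $p,p'\ge2$. Their scalar product is a product of at least three $(i,i')$ entries of $\mathrm{Id}$, $J$ and $J^2$.

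For $i\ne i'$, bound two factors by Cauchy–Schwarz and the others by their maximum, which is $o(1)$ by regularity. The absolute off-diagonal row and column sums then tend to zero. For $i=i'$, the product vanishes if $e_i$ is paired with $w_i$. Otherwise $p=p'$ and the product tends to $s^{2p}$, and this happens for $p!$ permutations.

So the forms $\mathcal I(\Gamma_p)$ are asymptotically orthogonal, with variances $\sum_i\theta_i^2\kappa_p^2s^{2p}/p!+o(1)$. They are exactly orthogonal to linear forms. This holds along every bounded sequence $\theta$, and (A2) follows by letting $P\to\infty$.

Now let $\theta$ be flat. Split the factors of $\Gamma_p$ into two nonempty groups, and view it as a matrix. The two Gram matrices are bounded, so this matrix has operator norm $O(\max_i|\theta_i|)=o(1)$. Hence all influences of $\mathcal I(\Gamma_p)$, and all nontrivial contractions of its symmetrized kernel, tend to zero.

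A multilinear polynomial of bounded degree and variance, with vanishing influences, has the same limit laws in uniform signs as in Gaussian variables [22]. Gaussian multiple integrals with convergent covariances and vanishing nontrivial contractions are jointly asymptotically Gaussian [23]. Thus flat projections of $z$ are jointly asymptotically Gaussian. Since the influences vanish, they are also asymptotically independent of any bounded set of bits.

To verify (A3), let $I'$ be the set of neurons having a coordinate in $I$. Let $E$ be spanned by the coordinate vectors of these neurons and by the vectors $\tilde w_i$, $i\in I'$. Here $\tilde w_i$ is $w_i$, placed in the $\xi$ block, with its entries in $I'$ set to zero. For $t=1$ these extra vectors are omitted.

The $\tilde w_i$ are flat and asymptotically orthogonal, with norms bounded below, so $P_E$ preserves flatness. Moreover, $P_Ez$ is a uniformly Lipschitz function of the bits in $I'$ and of the flat projections $\tilde w_i\cdot z$. If $\theta\perp E$ is flat, then $\theta\cdot z$ is asymptotically independent of all of these. This proves (A3), and with it part (a).

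### 4. Propagation of regularity

We prove (b) by induction, starting from $J_0=0$. Condition on a regular $J=J_{t-1}$. By (8) and (A2), in operator norm,
$$\mathbb Eu\xi^T=\mathbf a+\mathbf bJ+o(1),\qquad\mathbb Euu^T=(\mathbf a+\mathbf bJ)(\mathbf a+\mathbf bJ)^T+\mathbf c^2+o(1). \tag{14}$$

Each entry of $\frac1n\sum_\mu\Delta_t$ is a normalized sum of independent sub-Gaussian variables. So w.h.p. all entries are within $O(\sqrt{\log n/n})$ of their means. The diagonal means tend to $2\alpha a_d$, which gives (9). For $i\ne j$ we have $|\mathbb Eu_i\xi_j|\le C|J_{ij}|$, which gives the bound on $\max|(J_t)_{ij}|$. The bound on $\|J_t\|$ follows from $\|Z\|=O(\sqrt n)$.

Let $\hat J$ be the right-hand side of (9). By (14), its mean is $\bar J=\lambda J+\alpha(\mathbf bJ+J\mathbf b)$, up to $o(1)$. For $i$ in layer $d$ and $i'$ in layer $d''$, independence of the patterns gives
$$\mathbb E(\hat J\Pi_{d'}\hat J)_{ii'}=(\bar J\Pi_{d'}\bar J)_{ii'}+\frac{\alpha\chi_{dd'}\chi_{d''d'}}n\,\mathbb E\big[(u_i\xi+\xi_iu)\cdot\Pi_{d'}(u_{i'}\xi+\xi_{i'}u)\big]+o(1).$$
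By (C1) and (14), in $L^2$,
$$\frac{\xi\cdot\Pi_{d'}\xi}n\to\rho_{d'},\qquad\frac{\xi\cdot\Pi_{d'}u}n\to\rho_{d'}a_{d'},\qquad\frac{u\cdot\Pi_{d'}u}n\to\rho_{d'}(a_{d'}^2+v_{d'}).$$
Also, uniformly in $i,i'$, we have $\mathbb Eu_iu_{i'}=\delta_{ii'}(a_d^2+v_d)+o(1)$ and $\mathbb Eu_i\xi_{i'}=\delta_{ii'}a_d+o(1)$.

Substituting gives $\delta_{ii'}\rho_{d'}q^t_{dd'}+o(1)$, with $q^t$ as in (3). Finally, (C2) and a union bound over $i,i'$ turn this into a uniform estimate that holds w.h.p. ∎

## Appendix C: High-temperature evaluation

We prove the Corollary. Condition on the Gaussian matrices, assuming their norms are $O(\sqrt n)$. The signal patterns are then independent. Each contributes to $\sigma\cdot S^l_\tau\sigma$ boundedly many products of sub-Gaussian variables, with constants independent of $l$.

So there is $\beta_0>0$, independent of $l$, such that $\mathbb Ee^{\beta\sigma\cdot S^l_\tau\sigma/2}\le2^{\tau l}$ for all $\sigma$ in the ball and all $\beta<\beta_0$. Markov's inequality and Theorem 1(ii) give an upper bound on $\mathcal A(J_\tau)$, and Theorem 1(i) with $l=0$ gives the matching lower bound. Thus, for every deterministic $\nu$,
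$$\mathcal A(J_\tau)-\mathcal A(B_\tau)\to0\quad\text{in probability},\qquad\beta<\beta_0 . \tag{15}$$

We use the following theorem of Benaych-Georges [18]. Suppose that $N\times\bar N$ matrices have norm at most $C$, and that their singular value distributions converge to a law with rectangular R-transform $\mathcal C$. Let $\nu$ be uniform on the product of spheres of radii $\sqrt N$ and $\sqrt{\bar N}$. Then, locally uniformly for $\beta<1/C$, the pressure converges to
$$\Phi(\beta^2):=\rho_1\int_0^\beta\frac{\mathcal C(x^2)}x\,dx .$$
The transform is analytic near zero and determines the law. Since $\|W_\tau\|$ is bounded w.h.p., (15) for this $\nu$ shows that $\mu_\tau$ is the only limit point of the singular value distribution of $W_\tau$.

For binary neurons, condition on the singular values of $B_\tau$ and average over rotations of the two layers. The partition function has mean $e^{n\Phi(\beta^2)+o(n)}$.

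Take two replicas with overlaps $x$ and $y$ in the two layers. Passing to their sums and differences gives two orthogonal pairs of vectors. Given the first pair, the second is uniform in the orthogonal complements. Compressing to these complements does not increase the norm or change the limiting singular value distribution. For small $\beta$, the mean of the two Boltzmann factors therefore has exponential rate
$$\Phi\big(\beta^2(1+x)(1+y)\big)+\Phi\big(\beta^2(1-x)(1-y)\big)\le2\Phi(\beta^2)+C\beta^2(x^2+y^2).$$

The overlaps $(x,y)$ have probability at most $e^{-(Nx^2+\bar Ny^2)/2}$. After decreasing $\beta_0$, the second moment is thus at most $e^{o(n)}$ times the square of the first. The Paley–Zygmund inequality and concentration on the rotation groups [17] give $\mathcal A(B_\tau)\to\Phi(\beta^2)$. Together with (15), this completes the proof. ∎
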